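# A short proof of sparse recovery by thresholded non-negative least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Slawski and Hein showed that hard thresholding of the non-negative least squares (NNLS) estimator recovers the support of a non-negative vector under sub-Gaussian noise, provided the design separates the support from its complement and the non-zero coefficients are large enough. Their proof splits NNLS into two problems and reassembles the solutions. We give a shorter proof that needs no splitting. Once the sign constraints on the support are dropped, the normal equations bound every coefficient and show that the dropped constraints hold anyway. This proves both parts of the theorem at once, under the original hypotheses and for every minimizer, with failure probability $2/p^3$ in place of $10/p$ for $p$ predictors.

## 1 Introduction

Suppose that we observe

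$$y = X\beta^* + \varepsilon, \tag{1}$$

with a known design $X\in\mathbb{R}^{n\times p}$, noise $\varepsilon$, and an unknown $\beta^*\in\mathbb{R}^p_+$. The task is to find the support $S=\{j:\beta_j^*>0\}$, where $p$ may be much larger than $n$. An NNLS estimator $\widehat\beta$ is any solution of

$$\min_{\beta\succeq 0}\ \|y-X\beta\|_2^2. \tag{2}$$

Setting to zero those entries of $\widehat\beta$ that do not exceed $\lambda$ gives the thresholded estimator $\widehat\beta(\lambda)$, with support $\widehat S(\lambda)=\{j:\widehat\beta_j>\lambda\}$.

The main result of Slawski and Hein [1, Theorem 2] gives two sets of conditions under which $\widehat S(\lambda)=S$ and $\widehat\beta(\lambda)$ is close to $\beta^*$ in the $\ell_\infty$-norm. Its proof rests on a lemma that decouples (2) into an off-support problem and a support problem. The journal version [2, Section 4] uses the same lemma, and we know of no other proof. Related work addresses different statements. Meinshausen [3] bounds the $\ell_1$-error under positive eigenvalue and compatibility conditions, and Itoh, Duarte and Parente [4] study recovery without thresholding. Our proof replaces the decoupling by the single relaxation

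$$\min_{\beta:\ \beta_{S^c}\succeq 0}\ \|y-X\beta\|_2^2. \tag{3}$$

The obstacle in (2) is that the residual is not known in advance to be orthogonal to the columns in $S$. In (3) this orthogonality is automatic.

The ingredients are familiar. The feasible set of (3) is the tangent cone of the orthant at $\beta^*$, and passing to that cone is classical in asymptotic statistics [5, 6]. Solving a problem that knows $S$ and then checking that its solution solves the original one is the pattern of Wainwright's primal-dual witness [7]. In [4, Theorem 2.2], sign constraints are removed from the non-negative lasso and verified afterwards. Eliminating the columns in $S$ from the normal equations goes back to Frisch and Waugh [8]. The design constants and the two noise terms below are those of [1].

**Outline.** Section 2 states the theorem and proves it in full. Section 3, which the proof does not use, compares it with the earlier argument.

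**Notation.** A subscript $J$ selects the columns of a matrix, or the entries of a vector, with indices in $J$. Inequalities $\succeq$ are entry-wise, and $\mathbf 1$ is the all-ones vector. We write $\Sigma_{JK}=\frac1nX_J^\top X_K$ and $Z=\Pi_S^\perp X_{S^c}$, where $\Pi_S^\perp$ projects onto the orthogonal complement of the range of $X_S$. The columns of $Z$ are indexed by $S^c$.

**Assumptions.** As in [1], the design is deterministic with $\|X_j\|_2^2=n$ for all $j$. The $\varepsilon_i$ are independent, centred and sub-Gaussian with parameter $\sigma>0$, that is, $\mathbf E\,e^{u\varepsilon_i}\le e^{\sigma^2u^2/2}$ for all real $u$. Multiplying these bounds and applying Markov's inequality gives the usual estimate

$$\mathbf P\big(|a^\top\varepsilon|>t\|a\|_2\big)\le 2e^{-t^2/(2\sigma^2)},\qquad a\in\mathbb R^n,\ t>0. \tag{4}$$

So that the constants of [1] are defined, $S$ and $S^c$ are non-empty and $\Sigma_{SS}$ is invertible. We do not assume general position of the columns. Both (2) and (3) have minimizers, since they amount to projecting $y$ onto the cones generated by the columns of $X$ and of $[X,\,-X_S]$, and finitely generated cones are closed [9, Theorem 19.1].

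## 2 Support recovery from noisy observations

We recall the two incoherence constants of [1].

**Definition 1.** *The separating hyperplane constant $\widehat\tau(S)$ is the largest $\tau\ge0$ for which some $w\in\mathbb R^n$ satisfies*

$$\|w\|_2\le1,\qquad X_S^\top w=0,\qquad X_{S^c}^\top w\succeq\sqrt n\,\tau\mathbf 1 .$$

**Definition 2.** *The constant $\widehat\omega(S)$ is the minimum of $\|\frac1nZ_F^\top Z_Fu\|_\infty$ over all non-empty $F\subseteq S^c$ and all $u\succeq0$ with $\|u\|_\infty=1$.*

Let $\phi_{\min}(S)$ be the smallest eigenvalue of $\Sigma_{SS}$, and put

$$\mu(S)=\max_{j\in S}\max_{k\in S^c}|\Sigma_{jk}|,\qquad \mu_+(S)=\max_{j\in S}\sum_{k\in S^c}|\Sigma_{jk}|,$$

$$K(S)=\max_{\|u\|_\infty=1}\|\Sigma_{SS}^{-1}u\|_\infty,\qquad \beta_{\min}(S)=\min_{j\in S}\beta_j^*,\qquad \delta=2\sigma\sqrt{\frac{2\log p}{n}} .$$

Since $S$ is fixed, we omit it from the notation for these constants.

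**Theorem 1.** *Let either (i) $(c,m)=(\widehat\tau^2,\mu)$ or (ii) $(c,m)=(\widehat\omega,\mu_+)$, with $c>0$. Suppose that*

$$\lambda>\frac{\delta}{c}\qquad\text{and}\qquad \beta_{\min}>\widetilde\lambda:=\lambda(1+Km)+\frac{\delta}{\sqrt{\phi_{\min}}}.$$

*Then, with probability at least $1-2/p^3$, every minimizer $\widehat\beta$ of (2) satisfies*

$$\widehat S(\lambda)=S\qquad\text{and}\qquad\|\widehat\beta(\lambda)-\beta^*\|_\infty\le\widetilde\lambda-\lambda .$$

**Remark.** Cases (i) and (ii) have the hypotheses of parts (i) and (ii) of [1, Theorem 2]. That theorem asserts support recovery and error at most $\widetilde\lambda$ with probability at least $1-10/p$, so it follows from Theorem 1.

*Proof of Theorem 1.* Let $L=\frac1n\Sigma_{SS}^{-1}X_S^\top$, so that $LX_S=I$.

**Step 1:** *The noise.* The rows of $\frac1nZ^\top$ have Euclidean norm at most $n^{-1/2}$. Those of $L$ have norm at most $(n\phi_{\min})^{-1/2}$, because $LL^\top=\frac1n\Sigma_{SS}^{-1}$. Apply (4) with $t=\sqrt n\,\delta$ to these $p$ rows. Outside an event of probability at most $p\cdot2p^{-4}$,

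$$\|\tfrac1nZ^\top\varepsilon\|_\infty\le\delta\qquad\text{and}\qquad\|L\varepsilon\|_\infty\le\delta/\sqrt{\phi_{\min}}. \tag{5}$$

From now on we assume (5).

**Step 2:** *The normal equations.* Let $b$ be any minimizer of (3), let $v=b_{S^c}\succeq0$, and let $F=\{j\in S^c:b_j>0\}$. Each coordinate in $S\cup F$ can be moved slightly in both directions without losing feasibility. Hence the residual

$$r=y-Xb=\varepsilon-X_S(b_S-\beta_S^*)-X_{S^c}v$$

is orthogonal to $X_j$ for all $j\in S\cup F$. The columns of $Z_F$ and the rows of $L$ are linear combinations of these $X_j$, so $Z_F^\top r=0$ and $Lr=0$. Since $Z^\top X_S=0$ and $Z^\top X_{S^c}=Z^\top Z$, these two equations read

$$Z_F^\top Z_Fv_F=Z_F^\top\varepsilon,\qquad\quad b_S-\beta_S^*=L\varepsilon-\Sigma_{SS}^{-1}\Sigma_{SS^c}v. \tag{6}$$

Suppose that $v\ne0$. The first equation and (5) give $\|\frac1nZ_F^\top Z_Fv_F\|_\infty\le\delta$, so $\widehat\omega\|v\|_\infty\le\delta$ by Definition 2. The optimal $w$ in Definition 1 satisfies $Z^\top w=X_{S^c}^\top w\succeq\sqrt n\,\widehat\tau\mathbf 1$, so also

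$$\widehat\tau^2\|v\|_1^2\le\tfrac1n(w^\top Zv)^2\le\tfrac1n\|Zv\|_2^2=v_F^\top\big(\tfrac1nZ_F^\top Z_Fv_F\big)\le\delta\|v\|_1 .$$

Thus $\|v\|_1<\lambda$ in case (i) and $\|v\|_\infty<\lambda$ in case (ii), and this is trivially true if $v=0$. In both cases $\|v\|_\infty<\lambda$ and $\|\Sigma_{SS^c}v\|_\infty\le m\lambda$. The second equation in (6) now gives

$$\|b_S-\beta_S^*\|_\infty\le\delta/\sqrt{\phi_{\min}}+Km\lambda=\widetilde\lambda-\lambda. \tag{7}$$

As $\beta_{\min}>\widetilde\lambda$, we conclude that

$$b_j>\lambda\quad(j\in S),\qquad\quad 0\le b_j<\lambda\quad(j\in S^c). \tag{8}$$

**Step 3:** *Return to NNLS.* By (8), the minimizers of the relaxation (3) are feasible for (2), so the two problems have the same minimum value. Every minimizer $\widehat\beta$ of (2) therefore minimizes (3), and so satisfies (7) and (8). By (8), thresholding at $\lambda$ keeps exactly the entries in $S$, and (7) bounds their error. $\square$

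## 3 Comparison with the decoupling proof

The argument in [1] passes through three auxiliary problems: an NNLS problem $(P1)$ with design $Z$, an NNLS problem $(P2)$ whose response depends on the solution of $(P1)$, and the unconstrained version of $(P2)$. Minimizing over $\beta_S$ in (3) gives $(P1)$, so both proofs study the same vector, and both identities in (6) have counterparts in [1]. The savings lie in how these identities are reached and used.

- **No decoupling lemma.** Both identities come from one orthogonality relation. Nothing has to be reassembled, and optimality for (2) follows from the inclusion of one feasible set in another.
- **One estimate for both parts.** In [1], part (i) compares objective values, while part (ii) uses the KKT conditions. Here both follow from the first equation in (6). The only optimality condition used is that a derivative vanishes at an interior minimum.
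- **No question of uniqueness.** The decoupling lemma constructs one minimizer of (2), and a further argument is needed to cover any others. Step 3 covers all of them.

Comparing objective values also costs a factor of two. This matters for the stated constants, as the next example shows.

**Example: Orthogonal design.** The proof in [1] works on the event $\|\frac2nZ^\top\varepsilon\|_\infty\le\delta$, which is more restrictive than the first half of (5). Take $n=p$, $X=\sqrt n\,I$, $|S|=1$ and $N(0,\sigma^2)$ noise. The event then says that $p-1$ independent standard Gaussians are all at most $\sqrt{2\log p}$ in absolute value. Each exceeds that level with probability asymptotic to $1/(p\sqrt{\pi\log p})$. The event thus fails with probability asymptotic to $(\pi\log p)^{-1/2}$, which is eventually larger than $10/p$. Theorem 1 shows that the statement in [1] is nevertheless correct as printed.

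**The journal version.** The proof also yields the $\ell_\infty$-bound [2, Theorem 3]. For $M\ge0$, replace $\delta$ by $\delta_M=(1+M)\sigma\sqrt{2\log(p)/n}$. Then (5) fails with probability at most $2p^{1-(1+M)^2}\le2p^{-M^2}$. On (5), since $\mu\le1$, Step 2 gives

$$\|b_{S^c}\|_1\le\frac{\delta_M}{\widehat\tau^2},\qquad\|b_S-\beta_S^*\|_\infty\le\frac{K\delta_M}{\widehat\tau^2}+\frac{\delta_M}{\sqrt{\phi_{\min}}},$$

provided $\widehat\tau>0$. If $\beta_{\min}$ exceeds the last bound, then $b\succeq0$, and Step 3 transfers both inequalities to every NNLS solution. These are the bounds of [2] with $1/\widehat\tau^2$ in place of $2/\widehat\tau^2$.

**Conclusion.** Under the conditions of Theorem 1, with high probability only the sign constraints off the support affect the NNLS solution. Removing the others at the outset reduces the recovery theorem to the normal equations and one union bound.
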